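# Projections of Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract** The grid orientations induced by generalized linear complementarity problems over P-matrices (PGLCP) are not closed under projection. We study their closure. Membership in it is undecidable, both for cubes of unrestricted dimension and for grids of any sufficiently large fixed dimension. The number of dimensions that must be projected away has no computable bound.

For linear programs over products of simplices, in contrast, linearly many extra dimensions (in the sum of the block sizes) always suffice, and membership is decidable. Every unique sink orientation of a two-dimensional grid is a projection of an LP-induced one. An explicit unique sink orientation of the 5-cube is not a projection of any PGLCP-induced one.

## 1 Introduction

Let $\Pi_1,\dots,\Pi_n$ be disjoint nonempty sets, called *blocks*, with $N$ elements in total. A *vertex* contains one element from each block. The vertex set $V$ becomes an $n$-dimensional *grid* if we join vertices that differ in one block. Shrinking the blocks to nonempty subsets gives a *subgrid*. In a *unique sink orientation* (USO), each subgrid has exactly one sink.

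Gärtner, Morris and Rüst [10] showed that every generic PGLCP instance induces a grid USO. This covers linear programs (LP) over products of simplices, and it extends the construction of Stickney and Watson [17] for cubes. They also defined *projections*, following Szabó and Welzl [18]. Declare some blocks *hidden* and the others *visible*. A vertex $J$ of the visible grid determines a subgrid in which only the hidden elements vary, and $J$ inherits the outgoing directions of the sink of this subgrid. The result is a USO of the visible grid. It is what a recursive algorithm sees when it leaves the hidden blocks to a subroutine.

Projection can destroy realizability. In [10, Sect. 4.4], an LP-induced USO is projected onto the *double twist*, which violates the Holt-Klee condition and hence is not PGLCP-induced. This suggests a question that does not seem to have been asked:

*Which USO are projections of PGLCP-induced USO, and how many hidden blocks do they need?*

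We call these orientations *P-projections*, and we call the least number of hidden blocks their *hidden dimension*. *LP-projections* are defined in the same way from LP-induced USO.

Earlier work on realizability concerns the case without hidden blocks. There are necessary conditions [9, 10], counting results [8], and characterizations for two-dimensional grids [6] and for Matoušek's cubes [20]. The closest result is due to Borzechowski, Haslebacher, Hoang, Schnider and Weber [4]: recognizing PGLCP-induced grid USO is complete for the existential theory of the reals. In particular, that problem is decidable.

### 1.1 Statement of Results

#### 1.1.1 Undecidability

Orientations are always given explicitly, as lists of arcs.

**Theorem 1.1** *There is a constant $n_0$ such that the following statements hold for the class of $n$-dimensional grids, for each fixed $n\ge n_0$. They also hold for the class of all cubes.*

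(i) *It is undecidable whether a given USO is a P-projection.*

(ii) *The hidden dimension of P-projections is not bounded by any computable function of $N$.*

Thus no effectively testable condition characterizes the P-projections. In particular, no finite list of forbidden subgrids does so in any dimension $n\geq n_0$. The constant $n_0$ comes from a group with unsolvable word problem, and we do not estimate it.

We prescribe some arcs so that any realization yields a contraction of a given loop in a simplicial complex. The harder task is the converse, since an arbitrarily complicated contraction must be built into one matrix with property P. Our main tool is Lemma 3.2, which combines a path of PGLCP instances into a single instance with one more visible block.

Kühne and Yashfe [12] proved undecidability for a representation problem for matroids in which the ambient dimension is likewise unbounded. They also start from a word problem, but their reduction is algebraic.

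#### 1.1.2 Linear Programs

Every LP-projection can be obtained from an LP with $N$ hidden blocks, so LP-projections can be recognized (Theorem 5.2). Passing from LP to PGLCP therefore takes us from a linear bound to no computable bound at all.

#### 1.1.3 Small Dimensions

Every two-dimensional grid USO is an LP-projection, and some need $\Omega(N)$ hidden blocks (Theorem 6.1). There is a USO of the 5-cube that is not a P-projection (Proposition 2.4). We do not know whether such examples exist in dimensions three and four.

## 2 Basics

### 2.1 Systems

A *system* is a family $\ell=(\ell_j)$ of affine functions on $\mathbb R^d$, partitioned into $d$ blocks. The linear parts of one function from each block have a determinant, called a *representative determinant*. If all these determinants have the same nonzero sign, we have a *P-system*. If they are all positive, the system is *positive*.

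Writing $\ell_j(x)=c_j-x^TA_j$ identifies P-systems with the PGLCP instances $(A,c)$ of [10]. An *LP-system* is a P-system for which some vector $b$ satisfies $A_J^{-1}b>0$ for all vertices $J$.

We use the following facts from [10, Thm. 2.4].

- Every P-system has a unique *solution*, a point at which the minimum of each block is zero.
- Call the system *generic* if, for every vertex $J$, no function outside $J$ vanishes at the common zero of the functions in $J$. A generic P-system induces a USO. The outgoing directions of $J$ are the functions that are negative at this common zero.

A vector $\Delta$ is *balanced* in a block if the linear parts of the block are neither all positive nor all negative at $\Delta$. If a block has minimum zero at two points, their difference is balanced in it. The same conclusion holds if the minima are zero after a shift of the constant terms.

**Lemma 2.1** (i) *A system is a P-system if and only if no nonzero vector is balanced in all blocks.*

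(ii) *The solution of a P-system depends continuously on the constant terms.*

*Proof* (i) A vector is balanced in a block exactly if some convex combination of the linear parts vanishes on it. Take one convex combination from each block. Their determinant is a multi-affine function on a product of simplices, and its values at the vertices are the representative determinants. It has no zero if and only if these values have a common nonzero sign.

(ii) By (i) and compactness, there is $\delta>0$ with the following property. For every $\Delta$, the linear parts of some block are all at least $\delta\|\Delta\|$, or all at most $-\delta\|\Delta\|$. Applying this to the difference of the solutions $x,x'$ for constants $c,c'$ gives $\delta\|x-x'\|\le\|c-c'\|_\infty$. ∎

### 2.2 Projections

Suppose that some blocks of a P-system are hidden. A point is *admissible* if every hidden block has minimum zero there. For a vertex $J$ of the visible grid, let $x^J$ be the admissible point at which all functions in $J$ vanish. It exists and is unique, being the solution of a subsystem. If the system is generic, $x^J$ belongs to the sink of the subgrid above $J$. The projected USO is therefore given by

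$$j\text{ is outgoing at }J\iff \ell_j(x^J)<0. \tag{1}$$

**Observation 2.2** *Every P-system can be made generic by changing only its constant terms, without changing the sign of any nonzero value $\ell_j(x^J)$.*

Indeed, the nongeneric constants lie in finitely many hyperplanes, and Lemma 2.1(ii) applies.

**Lemma 2.3** *Given a USO $\psi$ and a number $d$, it is decidable whether $\psi$ is a P-projection with at most $d$ hidden blocks. The same holds for LP-projections.*

*Proof* Delete every hidden element that occurs in none of the sinks above the visible vertices. This preserves the projection and leaves hidden blocks of size at most $|V|$. Only finitely many larger USO remain to be examined. For each, realizability is a sentence in the theory of the reals, which is decidable [19]. ∎

### 2.3 An Example

Encode a vertex of an oriented cube by a word over $\{0,1,2,3\}$. The digits $0,1$ stand for coordinate zero and $2,3$ for coordinate one. The edge in that direction is outgoing for the digits $1,2$. By the criterion of Szabó and Welzl [18], a set of $2^n$ words describes a USO exactly if any two of them differ by 2 in some position. This is Schurr's correspondence with cube tilings [16].

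Lagarias and Shor [13, Table 2], building on work of Corrádi and Szabó, give the sets

$$\begin{aligned}
W&=\{0000,0012,0213,0230,0332,1020,2100,2112,2220,2301,2322,3132\},\\
W'&=\{0303,1011,1113,1130,1323,1331,2211,3001,3022,3103,3223,3231\},\\
W_0&=\{0211,1132,2303,3020\}.
\end{aligned}$$

Both $W\cup W_0$ and $W'\cup W_0$ satisfy the criterion, and no two words of $W$ differ in only one position. Let $\psi,\psi'$ be the two resulting USO of the 4-cube. Call the four vertices encoded by $W_0$ *special*. They are $0100,0011,1101,1010$, so every facet contains one.

Place $\psi$ and $\psi'$ on opposite facets of the 5-cube. Direct the connecting edges towards $\psi$ at special vertices and towards $\psi'$ elsewhere.

**Proposition 2.4** *This orientation is a USO, but not a P-projection.*

*Proof* Consider a face that uses the fifth direction, and the sinks of its two halves. If one of them is special, they are joined by a connecting edge, and exactly one is a sink of the face. Otherwise, only the one in $\psi'$ is. So we have a USO.

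Suppose that it is the projection of a generic P-system. Let $\{z,w\}$ be the fifth block, with $\psi$ on the facet $z=0$. Replace $w$ by $w+\tau$, where $\tau\geq0$, and hide this block as well. We get points $x^J(\tau)$, continuous in $\tau$, for the vertices $J$ of the 4-cube. Their signs (1) describe $\psi$ for large $\tau$ and $\psi'$ for $\tau=0$. The points of special vertices do not move.

Hence there is a largest $\tau$ at which, for some $J$, the values in a nonempty set $D$ of directions vanish at $x^J(\tau)$. Take $D$ maximal, and let $F$ be the face spanned by $D$ at $J$. All vertices of $F$ have the same point at time $\tau$. So none is special, which implies $|D|\le2$. By continuity, they have the same outgoing directions outside $D$ in $\psi$.

The sink of $F$ has a neighbor of outdegree one in $F$. These two vertices give words of $W$ that differ in only one position, a contradiction. ∎

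## 3 Two Constructions

### 3.1 Adding a Skew-symmetric Matrix

Recall that a *P-matrix* is a square matrix whose principal minors are all positive.

**Lemma 3.1** *For all $T$ and $C$, there is a skew-symmetric $T\times T$ matrix $S$ such that $S+E$ is a P-matrix whenever $|E_{st}|\le C$ and $E_{tt}\ge1$ for all $s,t$.*

*Proof* Put $S_{st}=-S_{ts}=K^{3^s}$ for $s<t$, with $K$ large. Consider the principal minor on indices $i_1>i_2>\cdots$. Give a permutation $\pi$ of these indices the weight

$$\sum_{i:\,\pi(i)\ne i}3^{\min(i,\pi(i))}.$$

Each power of three occurs at most twice, so weights are compared lexicographically. The power $3^{i_1}$ never occurs, and $3^{i_2}$ occurs twice exactly if $\pi$ swaps $i_1$ and $i_2$. By induction, the maximum weight $w$ is attained only by $(i_1i_2)(i_3i_4)\cdots$, which has at most one fixed point.

This permutation contributes at least $(1-o(1))K^w$ to the minor. Every other permutation contributes $O(K^{w-1})$, uniformly in $E$. ∎

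### 3.2 Turning a Path into a Block

Here we view a system as a vector-valued affine map.

**Lemma 3.2** *Let $\ell$ be a system on $\mathbb R^d$. Let $\alpha_1,\dots,\alpha_M$ be affine functions on $\mathbb R^d$, where $M\geq1$, and let $u_1,\dots,u_M$ be vectors such that*

$$\ell^k=\ell+\sum_{j\le k}\alpha_ju_j$$

*is positive for $k=0,\dots,M$. Then there is a positive system on $\mathbb R^d\times\mathbb R^{2M}$ consisting of*

- *the old blocks, with functions $\ell+\sum_j\beta_ju_j$, where the $\beta_j$ are linear in the new coordinates;*
- *a control block $\{\varphi_0,\dots,\varphi_M\}$;*
- *$2M-1$ auxiliary blocks of size two.*

*It has the following lifting property. Let $0\le a\le b\le M$, and let $x\in\mathbb R^d$ satisfy $\alpha_j(x)\ge0$ for all $j$, with equality for $a<j\le b$. Then there is a point $(x,x')$ at which the old blocks take the values $\ell^a(x)$, all auxiliary blocks have minimum zero, and*

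$$\varphi_a=\dots=\varphi_b=0.$$

*If finitely many systems $\ell$ satisfy the hypothesis with the same $\alpha_j,u_j$, then one choice of the $\beta_j$, the new blocks and the lifts serves them all.*

*Proof* We proceed in three steps, following the lift of $x$ along the way. Write $\alpha=(\alpha_1,\dots,\alpha_M)$.

*Step 1: one block for each $u_j$.* We use a graded scaling, in the spirit of Fisher and Fuller [7]. For small $\varepsilon>0$, let

$$G_{ij}=\varepsilon^i\binom ji,\qquad 1\le i,j\le M.$$

The matrix $G$ is nonnegative, upper triangular and invertible. For $I\subseteq\{1,\dots,M\}$, let $P_I$ be the orthogonal projection onto the span of the columns $G_I$. If $|I|=k$, we claim that

$$P_I\to\operatorname{diag}(\underbrace{1,\dots,1}_{k},0,\dots,0)\qquad(\varepsilon\to0). \tag{2}$$

The first $k$ rows of $G_I$ are independent, since a nonzero polynomial of degree at most $k$ cannot vanish on $I\cup\{0\}$. So the span is the graph of a linear map from the first $k$ coordinates to the others. Its coefficients are constant multiples of $\varepsilon^{i-i'}$ with $i>k\ge i'$. This proves (2).

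Introduce coordinates $\lambda\in\mathbb R^M$, put

$$\beta=G\lambda,\qquad\omega=G^T(\beta-\alpha),$$

and replace $\ell$ by $\ell+\sum_j\beta_ju_j$. Append the blocks $\{\lambda_j,\omega_j\}$.

Consider a representative determinant that chooses $\omega_j$ exactly for $j\in I$. Setting the chosen new functions to zero gives $\beta=P_I\alpha$. By the Schur complement formula, the determinant equals $\det(G_I^TG_I)>0$ times a representative determinant of $\ell+\sum_j(P_I\alpha)_ju_j$. By (2), the latter system tends to $\ell^{|I|}$. Hence the new system is positive for small $\varepsilon$.

Lift $x$ by setting $\beta=(\alpha_1(x),\dots,\alpha_a(x),0,\dots,0)$. As $G$ is upper triangular and nonnegative, we get $\lambda_j=0$ for $j>a$, $\omega_j=0$ for $j\le b$, and $\omega\le0$.

*Step 2: correcting the signs.* We use the usual encoding of a maximum by complementarity (see [3]). For each $j$, append a coordinate $Z_j$ and an auxiliary block $\{Z_j-\lambda_j,\ Z_j-\omega_j\}$, and replace $\{\lambda_j,\omega_j\}$ by $\{Z_j,\omega_j\}$.

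In a representative determinant, subtract the auxiliary row from the row $Z_j$ if the latter was chosen. Expansion along the new column then gives a representative determinant of the previous system. So the system stays positive.

Extend the lift by $Z_j=\max(\lambda_j,\omega_j)$. The auxiliary blocks have minimum zero there, and

$$Z\ge0,\qquad\omega\le0,\qquad Z_j=0\ \ (j>a),\qquad\omega_j=0\ \ (j\le b). \tag{3}$$

*Step 3: merging the blocks.* Start with $\{\varphi_0,\varphi_1\}=\{Z_1,\omega_1\}$. Suppose that $\{\varphi_0,\dots,\varphi_j\}$ has been built, and abbreviate $\{Z_{j+1},\omega_{j+1}\}$ as $\{Z,\omega\}$. Replace these two blocks by the block

$$\varphi'_k=\varphi_k+\Lambda Z\quad(k\le j),\qquad\varphi'_{j+1}=\omega+\Lambda\varphi_j,$$

and the auxiliary block $\{Z,-\varphi_j\}$, respectively.

Fix representatives of all other blocks, and write $[\cdot,\cdot]$ for the determinant as a function of the two remaining rows. We know that all $[\varphi_k,Z]$ and $[\varphi_k,\omega]$ are positive. The new determinants are

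$$\begin{aligned}
[\varphi'_k,Z]&=[\varphi_k,Z],&[\varphi'_k,-\varphi_j]&=\Lambda[\varphi_j,Z]+[\varphi_j,\varphi_k],\\
[\varphi'_{j+1},-\varphi_j]&=[\varphi_j,\omega],&[\varphi'_{j+1},Z]&=\Lambda[\varphi_j,Z]+[\omega,Z].
\end{aligned}$$

They are positive for large $\Lambda$.

At the lifted point, we maintain the invariant

$$\varphi_j\le0,\qquad\varphi_k=0\ \text{ for }\min(a,j)\le k\le\min(b,j).$$

It holds for $j=1$ by (3). In the inductive step, $Z$ and $-\varphi_j$ are nonnegative. The first vanishes if $j\ge a$ and the second if $j\le b$, so the auxiliary block has minimum zero. If $a\le k\le\min(b,j)$, then $\varphi'_k=\varphi_k=0$. Finally, $\varphi'_{j+1}\le0$, with equality if $j+1\le b$. For $j=M$, the invariant gives the lifting property.

The system $\ell$ influenced the new blocks only through the requirements that $\varepsilon$ be small and the successive $\Lambda$ be large. This proves the last assertion. ∎

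## 4 Undecidability

### 4.1 Filling Problems

Let $Q=[0,m_1]\times[0,m_2]$ with positive integers $m_1,m_2$. A *region* is a nonempty set $R^1\times R^2\subseteq Q$, where each $R^i$ is a union of closed intervals with integer endpoints. Single points are allowed as intervals. A *clause* is a nonzero vector $e\in\{0,\pm1\}^r$. A point $y\in\mathbb R^r$ *satisfies* $e$ if $e_ly_l<0$ for some $l$.

A *filling problem* consists of clauses $e^1,\dots,e^T$ and regions $R_t=R_t^1\times R_t^2$. It is *solvable* if there is a continuous map $y:Q\to\mathbb R^r$ such that $y(q)$ satisfies $e^t$ whenever $q\in R_t$.

**Lemma 4.1** *Solvability is undecidable in each of the following cases:*

(i) *$m_2=1$, and $r,T$ are suitable constants;*

(ii) *$m_1=m_2=1$, and $r,T$ are unrestricted.*

*Proof* Let $X$ be a simplicial complex on $\{1,\dots,r\}$, realized inside the standard simplex. Take a closed edge walk of length $2m_1+2$, with stationary steps allowed. With $m_2=1$, the walk defines a map $\partial Q\to X$. It sends each unit segment of $\partial Q$ onto an edge or a vertex, the *carrier* of that segment. Impose these clauses:

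- On all of $Q$, some $y_l$ is positive.
- On all of $Q$, for each nonface of $X$, some $y_l$ with $l$ in the nonface is negative.
- For each $l$ and each side of $Q$, we have $y_l<0$ on those segments of the side whose carrier omits $l$.

If $F:Q\to X$ extends the walk, then $y=F-\frac1{r+1}(1,\dots,1)$ solves the problem. Conversely, let $y$ solve it, and let $y^+$ be its positive part. Then $y^+/\|y^+\|_1$ maps $Q$ into $X$ and each boundary segment into its carrier. A straight-line homotopy joins its boundary values to the walk. So the problem is solvable exactly if the walk is contractible.

By Novikov [15] and Boone [2], some finitely presented group has an unsolvable word problem. For (i), let $X$ be a fixed triangulation of its presentation complex. There are at most $2^r+4r$ clauses, and repetition makes their number constant. For (ii), add to the presentation a new generator, declared equal to the given word. Then triangulate the presentation complex so that this generator becomes a 4-cycle. ∎

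### 4.2 The Prescribed Arcs

Given a filling problem, replace every clause by four copies with the same region. Label the copies by the four *parities* $\pi(t)\in\{0,1\}^2$. From now on, $T$ counts all copies. Our grid has the following $r+T+2$ blocks:

- *variable blocks* $\{z_l,f_l\}$ for $l=1,\dots,r$;
- *clause blocks* $\{g_t,h_t\}$ for $t=1,\dots,T$;
- *control blocks* $\{\varphi^i_0,\dots,\varphi^i_{m_i}\}$ for $i=1,2$.

For each $t$ and each integer point $k\in R_t$ with $k\equiv\pi(t)\pmod 2$, we define two vertices $J(t,k)$ and $J'(t,k)$. Both contain $\varphi^1_{k_1}$, $\varphi^2_{k_2}$, $h_t$, and all $g_s$ with $s\ne t$. The vertex $J(t,k)$ contains $f_l$ if $e^t_l\ne0$ and $z_l$ otherwise. The vertex $J'(t,k)$ contains all $z_l$.

In line with (1), call a direction *negative* if it is outgoing and *positive* if it is incoming. We prescribe:

**(A)** At $J(t,k)$, direction $g_t$ is positive, and $z_l$ has the sign $e^t_l$ whenever $e^t_l\ne0$.

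**(B)** At $J'(t,k)$, direction $g_t$ is negative.

**(C)** At both vertices, $\varphi^i_j$ is positive whenever $|j-k_i|=1$ and the interval between $j$ and $k_i$ lies in $R^i_t$.

**Theorem 4.2** *The filling problem is solvable if and only if some P-projection on this grid satisfies* (A)–(C). *In that case, there is one for which all hidden blocks have size two.*

We prove the two directions in the next two subsections.

### 4.3 From an Orientation to a Filling

Take a generic P-system whose projection satisfies (A)–(C). We use the names of the visible elements for their functions. Choose $\Gamma>2|\varphi^i_j(x^J)|$ for all $i,j,J$, and put

$$o_j(\tau)=\Gamma\max\bigl(0,\,|\tau-j|-\tfrac12\bigr).$$

For $q\in Q$, let $x(q)$ be the admissible point with $z=0$, $g=0$ and

$$\min_j\bigl(\varphi^i_j+o_j(q_i)\bigr)=0,\qquad i=1,2. \tag{4}$$

This is the solution of a subsystem with shifted constants, so it depends continuously on $q$. We claim that $y(q)=f(x(q))$ solves the filling problem.

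Let $q$ lie in the region of some clause, and let $k$ be a nearest integer point. Then $k$ lies in that region too. Let $t$ be the copy of the clause with the parity of $k$, and write

$$x=x(q),\qquad p=x^{J(t,k)},\qquad p'=x^{J'(t,k)}.$$

Both $p$ and $p'$ satisfy (4). The term $j=k_i$ is zero, and the terms with $|q_i-j|\ge1$ are positive by the choice of $\Gamma$. For any other $j$, the number $q_i$ lies strictly between the consecutive integers $j$ and $k_i$. Their interval then lies in $R_t^i$, and the term is positive by (C). Hence $p-x$ and $p'-x$ are balanced in all hidden blocks and both control blocks. They are also balanced in the clause blocks $s\ne t$, since $g_s$ vanishes at all three points.

The vector $p'-x$ is balanced in the variable blocks as well, and $g_t$ decreases along it by (B). By Lemma 2.1(i), $h_t$ must also decrease. Thus $h_t(x)>0$.

Along $p-x$, therefore, $h_t$ decreases, while $g_t$ increases by (A). So this nonzero vector is balanced in clause block $t$, and it must be unbalanced in some variable block $l$. This requires $z_l(p)\ne0$. Then $z_l(p)$ has the sign $e^t_l\ne0$, and $f_l(p)=0$. It follows that $f_l(p)-f_l(x)=-y_l(q)$ has the sign $e^t_l$. Hence $y(q)$ satisfies $e^t$. ∎

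### 4.4 From a Filling to an Orientation

Let $y$ solve the filling problem. We first construct one P-system for each $q\in Q$, and then combine these systems by Lemma 3.2.

#### 4.4.1 A Family of P-Systems

Scale $y$ so that $\max_l(-e^t_ly_l)>1$ on $R_t$ for all $t$. Let $Y$ bound all $|y_l|$ on $Q$, and put

$$\theta_t(q)=\Gamma\bigl(\operatorname{dist}(q_1,R^1_t)+\operatorname{dist}(q_2,R^2_t)\bigr).$$

By compactness, a large $\Gamma$ ensures that for all $t$ and all $q\in Q$, some $l$ satisfies

$$e^t_l\ne0\quad\text{and}\quad\theta_t(q)-e^t_ly_l(q)>1. \tag{5}$$

Choose continuous weights $w_{tl}(q)\ge0$ with $\sum_lw_{tl}=1$ that vanish unless (5) holds. For example, normalize the numbers $|e^t_l|\max(0,\theta_t-e^t_ly_l-1)$.

We use coordinates $\zeta\in\mathbb R^r$ and $\mu,\nu\in\mathbb R^T$, and we write $\sigma=1-\sum_t(\mu_t+\nu_t)$. The system $\ell_q$ has the hidden blocks $\{\mu_t,\nu_t\}$, together with variable and clause blocks given by

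$$\begin{aligned}
z&=\zeta+\sum_t\mu_te^t,&\qquad f&=\zeta+\sigma y(q)+\sum_t\bigl(\theta_t(q)\mu_t-Y\nu_t\bigr)e^t,\\
g&=\mu-\nu,&h_t&=\sigma-2\sum_lw_{tl}(q)e^t_l\zeta_l+(Sg)_t.
\end{aligned} \tag{6}$$

**Claim** *There is a skew-symmetric matrix $S$ for which all $\ell_q$ are P-systems.*

*Proof* Let $\Delta$ be balanced in all blocks. Within this proof, each function symbol denotes the value of its linear part at $\Delta$. There are $\lambda_t,\kappa_l\in[0,1]$ such that

$$\mu_t=\lambda_tg_t,\qquad\nu_t=(\lambda_t-1)g_t,\qquad\kappa_lz_l+(1-\kappa_l)f_l=0.$$

For fixed $q,\lambda,\kappa$, these equations determine $\mu,\nu,\zeta$ as linear functions of $g$, because $\zeta_l$ has coefficient one in the last equation. Hence $h=(S+E)g$, where $E=E(q,\lambda,\kappa)$ is uniformly bounded and independent of $S$.

To estimate $E_{tt}$, evaluate these linear functions with $g$ equal to the $t$th unit vector. Then $\sigma=1-2\lambda_t$. If $w_{tl}>0$, then (5) gives

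$$\begin{aligned}
e^t_lz_l&=e^t_l\zeta_l+\lambda_t,\\
e^t_lf_l&=e^t_l\zeta_l+\lambda_t(\theta_t-e^t_ly_l)+(1-\lambda_t)(Y+e^t_ly_l)\ \ge\ e^t_l\zeta_l+\lambda_t.
\end{aligned}$$

A convex combination of the two left-hand sides is zero, so $e^t_l\zeta_l\le-\lambda_t$. Therefore

$$E_{tt}\ge1-2\lambda_t+2\lambda_t=1.$$

Choose $S$ by Lemma 3.1, and return to $\Delta$. Balance in the clause blocks means that $g_t\,((S+E)g)_t\le0$ for all $t$. For a P-matrix, this forces $g=0$ [5, Thm. 3.3.4]. So $\Delta=0$, and Lemma 2.1(i) applies. ∎

Let $p_t$ be the point with $\mu_t=1$ and all other coordinates zero. Define $p'_t$ in the same way with $\nu_t=1$. We call these points *pins*. They are admissible, and $\sigma$ and $\zeta$ vanish at them. For $q\in R_t$, the system $\ell_q$ takes the values

$$\begin{array}{llllll}
\text{at }p_t:& z=e^t,& f=0,& g_t=1,& h_t=0,& g_s=0\ \ (s\ne t),\\
\text{at }p'_t:& z=0,& & g_t=-1,& h_t=0,& g_s=0\ \ (s\ne t).
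\end{array} \tag{7}$$

#### 4.4.2 Separating the Two Parameters

Replace $y(q)$ and $w_{tl}(q)$ in (6) by close polynomial approximations. By compactness, all $\ell_q$ remain P-systems. The values at the pins do not change.

Apart from the terms with $\theta_t$, the dependence on $q$ now consists of finitely many terms $q_1^aq_2^b\,\alpha v$. Here $v$ is a constant vector, and $\alpha$ is $\sigma$ or some $\zeta_l$. For each such term, introduce a coordinate $\xi$ and a hidden block

$$\{\xi-q_2^b\alpha,\ \ \xi-q_2^b\alpha+1\},$$

and replace the term by $q_1^a\,\xi v$. On a vector balanced in the new block, the linear parts of $\xi$ and $q_2^b\alpha$ agree. So we still have P-systems, by Lemma 2.1(i). Extend the pins by $\xi=0$. They remain admissible, and (7) still holds.

The family now has the form

$$\ell_q=\ell_*+\sum_\rho\gamma_\rho(q_{i(\rho)})\,\alpha_\rho v_\rho, \tag{8}$$

with continuous scalar functions $\gamma_\rho$ and $i(\rho)\in\{1,2\}$. In each term, either $\alpha_\rho$ vanishes at all pins, or $\alpha_\rho=\mu_t$ and $\gamma_\rho=\operatorname{dist}(\cdot,R_t^{i(\rho)})$ for some $t$. As $Q$ is connected, we may orient the space so that all $\ell_q$ are positive.

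#### 4.4.3 Adding the Control Blocks

Subdivide $[0,m_i]$ finely, with the integers among the subdivision points. Pass from each subdivision point to the next by updating the coefficients $\gamma_\rho$ with $i(\rho)=i$, one at a time. Each such *step* adds a term $\alpha^i_ju^i_j$ to (8). Here $\alpha^i_j=\alpha_\rho$, and $u^i_j$ is $v_\rho$ times the increment of $\gamma_\rho$. If the increment is zero, we take $\alpha^i_j=0$ instead. For sufficiently fine subdivisions, all systems

$$\ell^{k,k'}=\ell_{(0,0)}+\sum_{j\le k}\alpha^1_ju^1_j+\sum_{j\le k'}\alpha^2_ju^2_j$$

are positive, because they are uniformly close to members of the family.

Apply Lemma 3.2 to the steps with $i=1$, simultaneously for all systems $\ell^{0,k'}$. The resulting positive systems still differ from each other by the steps with $i=2$, where the $u^2_j$ are padded with zeros. So we can apply the lemma again, to these steps. We obtain one positive system with two control blocks. Hide all auxiliary blocks. In the $i$th control block, keep only the functions that correspond to the integer subdivision points, and call them $\varphi^i_0,\dots,\varphi^i_{m_i}$.

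Let $[a_1,b_1]\times[a_2,b_2]$ be a connected component of $R_t$, and let $p\in\{p_t,p'_t\}$. All $\alpha^i_j(p)$ are nonnegative. They vanish for the steps between $a_i$ and $b_i$, because $\operatorname{dist}(\cdot,R^i_t)$ is constant there. Using the lifting property twice, we obtain an admissible lift of $p$ that has the values (7) and satisfies

$$\varphi^i_j=0\qquad(a_i\le j\le b_i,\ \ i=1,2).$$

Finally, add to each $\varphi^i_j$ the function

$$\eta\sum_{s:\ \pi_i(s)\not\equiv j\ (\mathrm{mod}\ 2)}(\mu_s+\nu_s).$$

For small $\eta>0$, the system stays positive. At our lift of $p$, and for $a_i\le j\le b_i$, the value of $\varphi^i_j$ is now $0$ if $j\equiv\pi_i(t)$ and $\eta$ otherwise.

Consequently, for each integer point $k\equiv\pi(t)$ of the component, the lifts of $p_t$ and $p'_t$ are the points $x^{J(t,k)}$ and $x^{J'(t,k)}$. They have the strict signs required by (C), and by (7) also those required by (A) and (B). Observation 2.2 makes the system generic. All hidden blocks have size two, so Theorem 4.2 is proved. ∎

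### 4.5 Proof of Theorem 1.1

In case (i) of Lemma 4.1, the grids of Theorem 4.2 have a fixed dimension $n_0$. Unused variables raise it to any $n\ge n_0$. In case (ii), the grids are cubes.

A grid has finitely many USO, and we can list those that satisfy (A)–(C). If we could test each for being a P-projection, we could decide the filling problem. This proves (i). A computable bound on the hidden dimension would provide such a test by Lemma 2.3, which proves (ii). ∎

Since the hidden blocks in Theorem 4.2 have size two, the same proof applies to ordinary P-matrix linear complementarity problems. It is undecidable whether a cube USO is a projection of a cube USO induced by such a problem.

## 5 Linear Programs

Call a system *discounted* if every function in block $i$ has the form

$$\ell_j(v)=c_j+p_j^Tv-v_i,\qquad p_j\ge0,\quad\|p_j\|_1<1.$$

The following link between grid LP and discounted Markov decision processes is known; see Klaus [11]. We include a proof of the form we need.

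**Lemma 5.1** *Every discounted system is an LP-system. Every LP-system becomes discounted after a linear change of coordinates and a positive scaling of its functions.*

*Proof* In a discounted system, the Neumann series shows that $\det A_J>0$ and $A_J^{-1}\mathbf 1\ge\mathbf 1$.

Now let $A_J^{-1}b>0$ for all vertices $J$. Form a matrix $\bar A$ from one convex combination of the columns of each block. Multilinearity and Cramer's rule show that $\bar A$ is invertible and $\bar A^{-1}b>0$. Hence $b$ is not in the cone spanned by the columns outside block $i$. By Farkas' lemma, some row vector $B_i$ has $B_ib>0$ and $B_iA_j\le0$ for all these columns.

Let $B$ have rows $B_i$. Each $BA_J$ has nonpositive off-diagonal entries and maps a positive vector to a positive vector. So it is a nonsingular M-matrix, and its inverse is nonnegative.

As no $\bar A$ is singular, Gordan's theorem gives $w$ with $w^TBA>0$. Multiplying $w^TBA_J$ by $(BA_J)^{-1}$ shows that $w>0$. Thus every column of $\operatorname{diag}(w)BA$ from block $i$ has a positive sum and is nonpositive outside row $i$. Dividing it by its $i$th entry gives the discounted form. ∎

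**Theorem 5.2** *Every LP-projection on a grid with $N$ elements is obtained from an LP-system with $N$ hidden blocks. In particular, it is decidable whether a USO is an LP-projection.*

*Proof* Start from a generic discounted system. Split the coordinates as $(v,v')$ according to the visible and hidden blocks. For $K\in V$, let $H(K)$ be the hidden part of the sink above $K$. Its functions have the form $c+Pv+P'v'-v'$, and they vanish exactly when

$$v'=D_K(v):=(I-P')^{-1}(c+Pv).$$

The linear part of $D_K$ is nonnegative, with row sums at most one. Since $(I-P')^{-1}\ge0$, every admissible point satisfies $v'\le D_K(v)$. Equality holds at $x^K$.

For visible $j$, put $F_{jK}(v)=c_j+p_j^T(v,D_K(v))$. At every point $x^J$, we then have

$$\ell_j=\min_{K\in V}F_{jK}(v)-v_i\qquad(j\in\Pi_i).$$

Choose $\gamma<1$ larger than all $\|p_j\|_1$. Define a new system in the coordinates $v$ and $t\in\mathbb R^N$. Its visible functions are $\gamma t_j-v_i$ for $j\in\Pi_i$, and its hidden blocks are

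$$\{F_{jK}(v)/\gamma-t_j:\ K\in V\},$$

one for each visible $j$. This system is discounted, and its visible functions have the same values at the points $x^J$ as before. Observation 2.2 and Lemma 2.3 finish the proof. ∎

## 6 Two-dimensional Grids

We need two results of [10]. Every two-dimensional grid USO is acyclic [10, Thm. 5.1], and reversing all edges of one dimension preserves the USO property [10, Thm. 2.12]. Together they provide two linear orders of the vertices. We use these as coordinates, much as sequence pairs are used in rectangle packing [14].

**Theorem 6.1** *Every USO of a two-dimensional grid is an LP-projection with at most $N$ hidden blocks. There are two-dimensional grid USO whose hidden dimension, even as P-projections, is $\Omega(N)$.*

*Proof* Let $\psi$ be the USO, and let $\psi'$ arise from it by reversing the second dimension. Number the vertices by $1,\dots,|V|$ in two ways, so that $\rho_J$ decreases along the arcs of $\psi$ and $v_J$ decreases along those of $\psi'$. Put

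$$\Lambda=2|V|,\qquad u_J=-\Lambda^{-\rho_J}.$$

Let $\varepsilon_j=-1$ for $j\in\Pi_1$ and $\varepsilon_j=1$ for $j\in\Pi_2$.

For fixed $j$, the points $(u_J,\varepsilon_jv_J)$ with $J\ni j$ form a chain that increases in both coordinates. The slope from the point of $J$ to the next one lies between $\Lambda^{\rho_J}$ and $\Lambda^{\rho_J+1}$, so the chain is convex. It therefore lies on the graph of a function $F_j$ that is the maximum of finitely many affine functions with positive slopes.

Use coordinates $u,v$ and $t\in\mathbb R^N$. Take the visible functions $\ell_j=\varepsilon_jv-t_j$. For each $j$, add a hidden block with the functions $t_j-F(u)$, where $F$ runs through the affine pieces of $F_j$.

This is an LP-system. For a representative choice with $j\in\Pi_1$, $k\in\Pi_2$ and slopes $a_i>0$, the columns of $A$ are the linear forms

$$t_j+v,\qquad t_k-v,\qquad a_iu-t_i\quad(i=1,\dots,N).$$

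The first two, together with those for $i=j,k$, add up to $(a_j+a_k)u$. So the forms are independent. Moreover,

$$b=u-\delta\sum_it_i=\delta\sum_i(a_iu-t_i)+\Bigl(1-\delta\sum_ia_i\Bigr)u$$

is a strictly positive combination of them, for a small $\delta>0$ that does not depend on the choice. This implies property P as well [10, Obs. 2.2].

The point $x^J$ has coordinates $u_J$, $v_J$ and $t_i=F_i(u_J)$. Let $J=\{j,k\}$ and $J'=\{j',k\}$ be adjacent, in either dimension. Then

$$\ell_{j'}(x^J)=-(F_{j'}+F_k)(u_J).$$

The function $F_{j'}+F_k$ is strictly increasing and vanishes at $u_{J'}$. So this value is nonzero, and it is negative exactly if $u_J>u_{J'}$, that is, if $J\to J'$ in $\psi$. Observation 2.2 proves the first statement.

For the lower bound, we use a result of Alon, Frankl and Rödl [1]. There are $m\times m$ sign matrices $\Sigma$ such that every real matrix with these signs has rank $\Omega(m)$. Take blocks $\{j_0,\dots,j_m\}$ and $\{k_1,\dots,k_m\}$. Orient all lines of the second dimension by one common linear order. Orient the line of vertices containing $k_s$ by its own linear order, chosen so that direction $j_i$ has sign $\Sigma_{is}$ at $\{j_0,k_s\}$.

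This is a USO: in any subgrid, the sink must lie on the last line in the common order, and that line has exactly one sink. In a realization with $d$ hidden blocks, the matrix with entries $\ell_{j_i}(x^{\{j_0,k_s\}})$ has the signs $\Sigma$ and rank at most $d+3$. Hence $d=\Omega(m)=\Omega(N)$. ∎

In particular, the bound in Theorem 5.2 is optimal up to a constant factor.

## References

1. Alon, N., Frankl, P., Rödl, V.: Geometrical realization of set systems and probabilistic communication complexity. In: Proc. 26th IEEE Symp. on Foundations of Computer Science, pp. 277–280 (1985)
2. Boone, W.W.: The word problem. Ann. Math. **70**, 207–265 (1959)
3. Borzechowski, M., Fearnley, J., Gordon, S., Savani, R., Schnider, P., Weber, S.: Two choices are enough for P-LCPs, USOs, and colorful tangents. arXiv:2402.07683 (2024)
4. Borzechowski, M., Haslebacher, S., Hoang, H.P., Schnider, P., Weber, S.: Splitting sandwiches unevenly via unique sink orientations and rainbow arrangements. arXiv:2602.10795 (2026)
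5. Cottle, R.W., Pang, J., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)
6. Felsner, S., Gärtner, B., Tschirschnitz, F.: Grid orientations, $(d,d+2)$-polytopes, and arrangements of pseudolines. Discrete Comput. Geom. **34**, 411–437 (2005)
7. Fisher, M.E., Fuller, A.T.: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc. **54**, 417–425 (1958)
8. Foniok, J., Gärtner, B., Klaus, L., Sprecher, M.: Counting unique-sink orientations. arXiv:1012.1573 (2010)
9. Gao, Y., Gärtner, B., Lamperski, J.: A new combinatorial property of geometric unique sink orientations. arXiv:2008.08992 (2020)
10. Gärtner, B., Morris, W.D. Jr., Rüst, L.: Unique sink orientations of grids. Algorithmica **51**, 200–235 (2008)
11. Klaus, L.: A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827 (2014)
12. Kühne, L., Yashfe, G.: Representability of matroids by $c$-arrangements is undecidable. Israel J. Math. **252**, 95–147 (2022)
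13. Lagarias, J.C., Shor, P.W.: Keller's cube-tiling conjecture is false in high dimensions. Bull. Am. Math. Soc. **27**, 279–283 (1992)
14. Murata, H., Fujiyoshi, K., Nakatake, S., Kajitani, Y.: VLSI module placement based on rectangle-packing by the sequence-pair. IEEE Trans. Comput.-Aided Des. **15**, 1518–1524 (1996)
15. Novikov, P.S.: On the algorithmic unsolvability of the word problem in group theory. Trudy Mat. Inst. Steklov. **44** (1955)
16. Schurr, I.: Unique sink orientations of cubes. PhD Thesis, ETH Zürich (2004)
17. Stickney, A., Watson, L.: Digraph models of Bard-type algorithms for the linear complementarity problem. Math. Oper. Res. **3**, 322–333 (1978)
18. Szabó, T., Welzl, E.: Unique sink orientations of cubes. In: Proc. 42nd IEEE Symp. on Foundations of Computer Science, pp. 547–555 (2001)
19. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
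20. Weber, S., Gärtner, B.: A characterization of the realizable Matoušek unique sink orientations. arXiv:2109.03666 (2021)
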